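# Polynomial Worst-Case Iteration Counts of Semismooth Newton Methods for Elastic Contact, and a Remedy by Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how the number of Newton steps for frictionless contact in linear elasticity depends on the Moreau–Yosida parameter $\alpha$ and the mesh size $h$. Computations suggest logarithmic growth. We prove that the worst case is polynomial. Consider a three-dimensional homogeneous isotropic half-space, or a bounded body of such material with a small flat contact zone. For every $\ell$ and every small $\alpha$ there is a smooth obstacle of $C^\ell$-norm at most one for which the semismooth Newton method, started at zero, needs $c\,\alpha^{-\gamma}$ steps to reach accuracy $\alpha$, where $\gamma=\gamma(\ell)>0$. This holds for every continuation in the parameter and every damping. On a monotone discretization of the half-space, the primal-dual active set method likewise needs $c\,h^{-\gamma}$ steps. We then show that a smoothed Newton method reaches accuracy $\alpha$ in $O(\log^2(1/\alpha))$ steps for arbitrary bounded data, on smooth bodies that are two-dimensional, or three-dimensional and isotropic. Under a regularity assumption, this bound carries over to quasi-uniform finite elements with $\alpha\ge Ch$.

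## 1 Introduction

This paper is concerned with the iteration complexity of Newton methods for the Signorini problem

$$\min_{u\in\mathbf U}\ \tfrac12a(u,u)-F(u)\quad\text{subject to}\quad Bu\le\psi\ \text{ on }\Gamma_C. \tag{1}$$

Here $a$ is the bilinear form of linear elasticity, with operator $A$. Further, $F$ is the load, $B$ is the normal trace on the contact zone $\Gamma_C$, and $\psi$ describes the obstacle. The Moreau–Yosida regularization replaces (1) by

$$Au-F+\alpha^{-1}B^*[Bu-\psi]_+=0. \tag{2}$$

Ulbrich, Ulbrich and Bratzke [21] prove that the semismooth Newton method for (2) converges locally superlinearly in function space for fixed $\alpha$. They also estimate the regularization error, so that $\alpha$ can be balanced with $h$. Their theory does not bound the number of steps as $\alpha\to0^+$, although this number determines the total cost. To our knowledge, the path-following methods in [12,20] have no such bound either.

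The numerical evidence is favorable. At most six steps per grid level are reported in [21]. Papadopoulos and Hintermüller [16] study the unregularized primal-dual active set method [11]. For obstacles in the volume, they show that the active set peels off layer by layer. For Signorini problems this peeling does not occur. There they observe a mesh-independent linear phase and only a few additional steps per refinement, and they prove sublinear convergence for a thin obstacle problem in function space. It is natural to expect a bound that is logarithmic in $1/\alpha$ or $1/h$, because the nonlocal elastic response lets the contact front advance by many cells in one step.

Our main result, Theorem 1, shows that no polylogarithmic bound holds, even for the half-space of Hertz theory. For each $n$ we construct an obstacle of $C^\ell$-norm at most one such that the error after $n$ steps is still at least $c_\ell n^{-\beta(\ell+4)}$. The same obstacle works for all continuation and damping strategies. Lower bounds for policy iteration, such as [9], design the matrix. Here the operator is fixed and only the obstacle can be chosen.

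The construction comes from viewing a Newton step as a balayage, as in the divisible sandpile [15]. The tensile part of the contact force is released and swept onto the remaining active set. The iteration is slow if almost all of this force lands, at each step, on the part to be released next. We therefore need $n$ nested sets, each of which screens the next one in the sense of harmonic measure, and whose features are no smaller than a power of $1/n$. The main work is a recursion that essentially squares the screening error while squaring the feature size.

Theorems 2 and 3 show that the obstruction disappears when the kink in (2) is smoothed. We use a shifted Chen–Mangasarian function [3] and obtain a polylogarithmic step count. The Newton estimate uses the generalized self-concordance of [1] in the maximum norm, as in [5]. The ingredient specific to elasticity is a weak maximum principle that is uniform in the Robin coefficient. Its proof builds on the connection between contact and the half-Laplacian [18], and on the jump-kernel form of Dirichlet-to-Neumann maps [10].

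For comparison, the bounds for smoothing methods in [6], and for interior point methods with $M$-matrices in [22], are polynomial in the number of unknowns. The near-linear algorithm in [4] is combinatorial and is designed for graph Laplacians.

The results have the following limits. In Theorem 1 the obstacle depends on $n$, and the exponent $\beta$ is large and not computed. Logarithmic growth for a fixed regular example is therefore not excluded. Theorems 2 and 3 count linear systems, not arithmetic operations. The semilinear energies of [21] are not treated.

Section 2 fixes the setting, Section 3 proves the lower bound, and Section 4 analyzes the smoothed method. Three technical proofs are collected in the appendix.

## 2 Problem setting

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain, clamped on a set $\Gamma_D$ of positive surface measure at positive distance from $\Gamma_C$. Let $\mathbf U=\{u\in H^1(\Omega)^d:u|_{\Gamma_D}=0\}$, with norm $\|u\|_a=a(u,u)^{1/2}$. We also admit the half-space in $\mathbb R^3$. In that case $\mathbf U$ is the completion of the smooth fields with bounded support.

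We write $\|\cdot\|_p$ for $L^p$-norms on the boundary. The solution of (2) is $u_\alpha$, and $u_0$ is the solution of (1). For smooth $\psi$, $u_\alpha\to u_0$ in $\mathbf U$ as $\alpha\to0^+$, see [21]. The *compliance operator* is $G=BA^{-1}B^*$, and the *gap* of $u$ is $w=\psi-Bu$.

The following method is the one in [21], without multiplier shift, extended by arbitrary continuation and damping.

**Algorithm SN.** Given $u^0$, for $k=0,1,\dots$:

1. Choose any $\alpha_k\in(0,1]$ and $\theta_k\in(0,1]$.
2. Set $D=1/\alpha_k$ on $\{w^k\le0\}$ and $D=0$ elsewhere.
3. Solve $(A+B^*DB)\hat u=F+B^*D\psi$.
4. Set $u^{k+1}=u^k+\theta_k(\hat u-u^k)$.

If $F=0$, the gap of $\hat u$ satisfies

$$\hat w=\psi+Gy,\qquad y=-D\hat w. \tag{3}$$

For a homogeneous isotropic half-space, Boussinesq's formula [14] gives, in suitable units, $G=G_0$ with

$$G_0y(x)=\frac1{2\pi}\int\frac{y(x')}{|x-x'|}\,dx',\qquad Lv(x):=G_0^{-1}v(x)=\frac1{2\pi}\,\mathrm{p.v.}\!\int_{\mathbb R^2}\frac{v(x)-v(x')}{|x-x'|^3}\,dx'.$$

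We denote closed discs in the plane $\mathbb R^2\subset\mathbb R^3$ by $\Delta(x,r)$, and open balls in $\mathbb R^3$ by $\mathbb B(x,r)$.

**Assumption (H)** We have $d=3$, $\Gamma_C=\Delta(0,1)$ and $G=G_0+R$. The kernel of $R$ extends to a smooth function on $\Delta(0,2)^2$ with $C^2$-norm at most $\varepsilon_0$.

*Example 1* The half-space has $R=0$. Next, let a bounded homogeneous isotropic body have a flat, unclamped boundary part. Near an interior point of this part, $G-G_0$ has a smooth kernel $R_0$ by elliptic regularity. If $\Gamma_C$ is a disc of radius $r$ around that point, rescaling gives $R(x,x')=rR_0(rx,rx')$. Hence (H) holds for small $r$.

For $R=0$ we also consider the unregularized problem on the grid $h\mathbb Z^2$. Let

$$L_hv(x)=\frac{h^2}{2\pi}\sum_{z\in h\mathbb Z^2\setminus\{0\}}\frac{v(x)-v(x+z)}{|z|^3}.$$

The discrete gap $w_h$ is the solution of $L_h(w-\psi)=y$, with $w-\psi\to0$ at infinity, $y=0$ outside $\Gamma_C$, and $\min(w,y)=0$ on $\Gamma_C$.

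**Algorithm PDAS.** Set $w^0=\psi$ and $y^0=0$. For $k=0,1,\dots$, let $\mathcal A_k$ be the set of nodes in $\Gamma_C$ with $y^k>w^k$. Solve $L_h(w^{k+1}-\psi)=y^{k+1}$, with $w^{k+1}=0$ on $\mathcal A_k$ and $y^{k+1}=0$ elsewhere.

## 3 A lower bound for the semismooth Newton method

**Theorem 1** *There are absolute constants $\varepsilon_0,\beta,c>0$ with the following property. Let (H) hold, $F=0$ and $\ell\in\mathbb N_0$. Then there is $c_\ell>0$ such that for every $n\ge1$ there exists a smooth obstacle with $\|\psi\|_{C^\ell(\Gamma_C)}\le1$ for which the following holds.*

a) *Every run of Algorithm SN with $u^0=0$ satisfies*
$$\min\{\|u^k-u_\alpha\|_a,\ \|B(u^k-u_\alpha)\|_\infty\}\ge c_\ell\,n^{-\beta(\ell+4)}\qquad\forall\,k\le n,\quad 0\le\alpha\le c\,n^{-4\beta}.$$

b) *If $R=0$ and $h\le c\,n^{-4\beta}$, then Algorithm PDAS satisfies $\max_{\Gamma_C\cap h\mathbb Z^2}|w^k-w_h|\ge c_\ell\,n^{-\beta(\ell+4)}$ for all $k\le n$.*

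Taking $n$ to be a small multiple of $\alpha^{-\gamma}$ or $h^{-\gamma}$ gives the following consequence.

**Corollary 1** *In the setting of Theorem 1, let $\gamma=1/(\beta(\ell+4))$. In the worst case over $\|\psi\|_{C^\ell}\le1$, Algorithm SN needs at least $c'_\ell\alpha^{-\gamma}$ steps to approximate $u_\alpha$ to accuracy $\alpha$, for all small $\alpha$. For $R=0$ and small $h$, Algorithm PDAS needs at least $c'_\ell h^{-\gamma}$ steps to approximate $w_h$ to accuracy $h$.*

The rest of this section proves Theorem 1.

### 3.1 Auxiliary harmonic measure estimates

Let $K$ be a finite union of disjoint closed discs in the plane, and let $q$ be constant on each disc. We write $\mathcal H[K,q]$ for the continuous function on $\mathbb R^3$ that equals $q$ on $K$, is harmonic elsewhere, and vanishes at infinity.

A *$\kappa$-configuration* is a finite family of discs $\Delta_v=\Delta(x_v,r_v)$ with labels $t_v\in[0,1]$ that satisfies the following conditions, where $K(t)=\bigcup_{t_v\ge t}\Delta_v$.

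- (K1) The balls $\mathbb B_v=\mathbb B(x_v,800r_v)$ are disjoint and lie in $\mathbb B(0,1)$.
- (K2) $\Phi(x):=\mathcal H[K(1),1](x)\ge1/(5|x|)$ for $|x|\ge2$.
- (K3) $\mathcal H[K(t),t_v-t](x)\le\kappa/|x|$ for $|x|\ge2$ and all $t\in[0,1]$.

The left side of (K3) is the expected amount by which the label exceeds $t$ when Brownian motion first hits $K(t)$. By the maximum principle, it suffices to check (K2) and (K3) on $|x|=2$. Note also that $\mathcal H[K(t),1]\le1/|x|$.

**Lemma 1** *A $\kappa$-configuration exists for every $\kappa>0$.*

*Proof* See Appendix A.1. □

Lemma 1 gives no useful bound on the radii, and we use it for only one value of $\kappa$. We then insert a configuration into itself, which requires the following comparison.

Let $e_v$ be harmonic in $\mathbb B_v\setminus\Delta_v$, equal to $1$ on $\Delta_v$ and to $0$ on $\partial\mathbb B_v$. Let $S_v=\partial\mathbb B(x_v,80r_v)$. By scaling, there is an absolute constant $c_0\in(0,1)$ with $e_v\ge c_0$ on $\overline{\mathbb B}(x_v,80r_v)$.

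**Lemma 2** *Fix a configuration and $t\in[0,1]$. For each $v$ with $t_v\ge t$, let $K'_v=x_v+40r_vK(s_v)$ for some $s_v\in[0,1]$, and let $K'=\bigcup K'_v$. Let $q_v\ge0$, and let $q'\ge0$ be constant on each disc of $K'$, with*
$$\mathcal H[K'_v,q']\le c_0q_v\quad\text{on }S_v.$$
*Let $g$ and $g'$ be continuous on $\mathbb R^3$, with the same nonnegative limit at infinity. Suppose that $g$ is harmonic off $K(t)$ and equals $q_v$ on $\Delta_v$, and that $g'$ is harmonic off $K'$ and equals $q'$ on $K'$. Then $g'\le g$ for $|x|\ge1$.*

*Proof* Fix $v$, and normalize so that $x_v=0$ and $r_v=1$. Let $P\ge0$ be the harmonic extension of $g|_{\partial\mathbb B_v}$ into $\mathbb B_v$. Harnack's inequality gives $P(0)/2\le P\le2P(0)$ for $|x|\le80$.

Let $P_1$ be harmonic in $\mathbb B_v\setminus\Delta_v$, equal to $P$ on $\Delta_v$ and to $0$ on $\partial\mathbb B_v$. Define $P_2$ in the same way with $K'_v$ in place of $\Delta_v$. On $S_v$ we have
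$$P_1\le\frac{2P(0)}{|x|}=\frac{P(0)}{40}.$$
The set $K_v'$ contains $40K(1)$, and $\Phi(x/40)\le1/20$ on $\partial\mathbb B_v$. The maximum principle and (K2) therefore give, on $S_v$,
$$P_2\ge\frac{P(0)}2\Big(\Phi(x/40)-\frac1{20}\Big)\ge\frac{P(0)}{40}.$$

Let $\tilde g$ be harmonic in $\mathbb B_v\setminus K'_v$, equal to $q'$ on $K'_v$ and to $g$ on $\partial\mathbb B_v$. On $S_v$,
$$\tilde g\le P-P_2+\mathcal H[K'_v,q']\le P-P_1+q_ve_v=g.$$
Hence $\tilde g\le g$ in the shell between $S_v$ and $\partial\mathbb B_v$.

Carry out this construction for all $v$ with $t_v\ge t$, and set $\tilde g=g$ outside these balls. Near each $\partial\mathbb B_v$ we have $\tilde g\le g$, with equality on the sphere. Thus $\tilde g$ is superharmonic off $K'$. It equals $g'$ on $K'$ and at infinity, so $g'\le\tilde g$. □

**Lemma 3** *Let $C_*=e/c_0$. Suppose that there is a $\kappa$-configuration with $\kappa\le1/e$ and all radii at least $\rho$. Then there is a $C_*\kappa^2\log(1/\kappa)$-configuration with all radii at least $\rho^2$.*

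*Proof* Let $p=\log(1/\kappa)\ge1$. Define new discs and labels by
$$\Delta_{vw}=x_v+40r_v\Delta_w,\qquad t_{vw}=t_v-(1-t_w)^p,$$
and discard the discs with negative labels. Condition (K1) and the bound on the radii are immediate.

For $t\in[0,1]$ and $t_v\ge t$, put $d_v=t_v-t$ and $s_v=1-d_v^{1/p}$. Then $t_{vw}\ge t$ if and only if $t_w\ge s_v$. The new set of level $t$ is therefore the set $K'$ of Lemma 2.

For $t=1$, apply Lemma 2 with $q=q'=0$, $g=1-\Phi$ and $g'=1-\mathcal H[K',1]$. This proves (K2).

For (K3), convexity gives
$$t_{vw}-t=(1-s_v)^p-(1-t_w)^p\le p\,d_v^{1-1/p}(t_w-s_v).$$
Distinguishing $d_v\ge\kappa$ from $d_v<\kappa$, we find
$$d_v^{1-1/p}\le\kappa^{-1/p}(d_v+\kappa)=e(d_v+\kappa).$$
Now (K3) for the inserted copy, at level $s_v$, yields
$$\mathcal H[K'_v,t_{vw}-t]\le\tfrac12e\,p\,\kappa\,(d_v+\kappa)\quad\text{on }S_v.$$
Apply Lemma 2, and then (K3) for the outer configuration. For $|x|\ge2$ this gives
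$$\mathcal H[K',t_{vw}-t]\le\frac{e\,p\,\kappa}{2c_0}\,\mathcal H[K(t),d_v+\kappa]\le\frac{C_*p\,\kappa^2}{|x|}.\qquad\square$$

**Proposition 1** *There is an absolute constant $\beta_0>0$ such that for every $\kappa\le1/4$ there is a $\kappa$-configuration with all radii at least $\kappa^{\beta_0}$.*

*Proof* Write $\vartheta(\kappa)=2C_*\kappa\log(1/\kappa)$. Fix $\kappa_0\le1/e$ with $\vartheta(\kappa_0)\le1/4$. Take a $\kappa_0$-configuration from Lemma 1, and let $\rho_0$ be its smallest radius.

Iterating Lemma 3 gives parameters $\kappa_{j+1}=\kappa_j\vartheta(\kappa_j)/2$ and radii at least $\rho_0^{2^j}$. Since $\kappa_{j+1}\ge\kappa_j^2$, we have $\vartheta(\kappa_{j+1})\le\vartheta(\kappa_j)^2$. Hence $\kappa_j\le\vartheta(\kappa_j)\le4^{-2^j}$.

The least $j$ with $4^{-2^j}\le\kappa$ satisfies $4^{-2^j}\ge\kappa^2$. The claim follows with $\beta_0=\log_2(1/\rho_0)$. □

### 3.2 Construction of the obstacle

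Let $N\ge20$ be a constant, to be fixed below. After a dilation we may assume that $\Gamma_C=\Delta(0,2N)$ and $\alpha_k\le2N$. The dilation does not increase the $C^2$-norm of $R$, and it changes all other quantities by factors that depend only on $N$ and $\ell$. Below, $C$ and $C_1,C_2,C_3$ are absolute constants, while $C_N$ may depend on $N$.

**Fixed functions.** Choose points $x_*,x_T$ in the plane with $|x_*|=3$ and $|x_T|=N$. Set
$$T=\Delta(x_T,1),\qquad\omega(x)=(1+|x-x_T|^2)^{-3/2}.$$
Then $\|\omega\|_1=2\pi$ and $G_0\omega=\omega^{1/3}$. If $v$ is supported in $\Delta(x_T,2)$, then $|Lv|\le C\|v\|_{C^2}\,\omega$. The same bound holds with $C_N$ if $v$ is supported in $\Delta(0,4N)$.

Let $\chi$ and $\zeta$ be translates of fixed smooth functions with values in $[0,1]$. We require that $\chi\not\equiv0$ is supported in $T$, and that $\zeta$ equals $1$ on $T$ and is supported in $\Delta(x_T,2)$.

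Where $\chi=0$, the formula for $L$ gives $-L\chi\ge2c_1\omega$ with an absolute $c_1>0$. The set $\{-L\chi\le c_1\omega\}$ is thus a compact subset of $\{\chi>0\}$. Consequently,
$$-L\chi\ge c_1\omega-C_1\chi\quad\text{on }\mathbb R^2. \tag{4}$$

**Nested sets.** Take a $\kappa$-configuration from Proposition 1, with smallest radius $\rho$. The value of $\kappa$ is chosen in (5). Let $K_k=K(k/n)$ for $0\le k\le n$. Let $E_k$ and $E_k^+$ arise from $K_k$ by doubling and tripling all radii, respectively.

For $k<n$, let $\nu_k$ be the harmonic measure of $K_k\cup E^+_{k+1}$ in $\mathbb R^3$, seen from $x_*$. The function $\mathcal H[K_k,t_v-k/n]$ is nonnegative and is at least $1/n$ on $K_{k+1}$. By comparison with the functions $e_v$, it is at least $c_0/n$ on $E^+_{k+1}$. The maximum principle and (K3) give $\nu_k(E_{k+1}^+)\le n\kappa/c_0$. Hence
$$\sum_{k<n}\nu_k(E^+_{k+1})\le\frac1N\qquad\text{for}\quad\kappa=\frac{c_0}{Nn^2}. \tag{5}$$
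With $\beta=2\beta_0$ we have $\rho\ge n^{-\beta}/C_N$.

**Barriers.** Let $\eta$ be a standard radial mollifier on $\mathbb R^2$, supported in $\Delta(0,\rho/2)$. Define
$$s=\eta(\cdot-x_*),\qquad\nu_k'=\eta*(\nu_k|_{K_k\setminus K_{k+1}}),\qquad\nu_k''=\eta*(\nu_k|_{E^+_{k+1}}),$$
$$W_k=(1-\zeta)\,G_0(s-\nu_k'-\nu_k'').$$
The function $\nu_k'$ is supported in $E_k\setminus E_{k+1}$.

Up to a constant factor, $G_0(\delta_{x_*}-\nu_k)$ is the Green function of the complement of $K_k\cup E_{k+1}^+$. It is nonnegative and vanishes on that set. Hence
$$W_k\ge0,\qquad W_k=0\ \text{ on }E_{k+1}\cup T. \tag{6}$$
On $\Delta(x_T,2)$, the $C^2$-norm of $G_0(s-\nu_k'-\nu_k'')$ is at most $C/N$. Thus, for some $C_2$,
$$LW_k\ge s-\nu_k'-\nu_k''-(C_2-1)N^{-1}\omega. \tag{7}$$

Next, let
$$V=G_0\Big(s-\sum_{k<n}\nu_k''-C_3N^{-1}\omega\Big).$$
Since $G_0s\le C/N$ on $T$, we can choose $C_3\ge C_2+1$ such that $V\le-1/N$ on $T$.

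Let $\mu\ge0$ be the mollified equilibrium measure of $K_n$, normalized by $G_0\mu=\eta*\Phi$. It is supported in the $\rho/2$-neighborhood of $K_n$, and $\|\mu\|_1+\langle\mu,G\mu\rangle\le C$. From (K2), (5) and $0\le\Phi\le1$ we obtain
$$\langle V,\mu\rangle\ge\frac1{16}-\frac{1+2\pi C_3}N\ge\frac1{20}. \tag{8}$$
We now fix $N\ge1/c_1$ so large that the last inequality holds.

**The obstacle.** Let $M=C_N\rho^{-4}$ and $M'=(1+2NC_1)M$. Define
$$f=s-\sum_{k<n}\nu_k''-C_2N^{-1}\omega-M'\chi,\qquad\psi=G_0f-M'R\chi. \tag{9}$$
We have $\|\nu'_k\|_{C^2}\le C\rho^{-4}$ and $G_0s\le C/\rho$, and $G_0\chi\ge1/C_N$ on $\Gamma_C$. If $\varepsilon_0$ is small and the constant in $M$ is large, it follows that
$$|L\nu_k'|\le\tfrac12c_1M\omega,\qquad\psi<0\ \text{ on }\Gamma_C. \tag{10}$$
Moreover,
$$\|\psi\|_{C^\ell(\Gamma_C)}\le C(\ell,R)\,\rho^{-\ell-4}. \tag{11}$$
The term $-M'\chi$ presses the body against the obstacle on $T$. It is what makes the construction work for all values of $\alpha_k$ at once.

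### 3.3 Proof of Theorem 1

Let $D\ge0$ be bounded and supported in $\Gamma_C$, and let $g\in L^1\cap L^\infty(\mathbb R^2)$. The equation $(L+D)v=g$ has a unique solution in $\dot H^{1/2}(\mathbb R^2)$. Testing with $[-v]_+$ shows that $g\ge0$ implies $v\ge0$. We also have
$$\|Dv\|_1\le\|g\|_1. \tag{12}$$
Indeed, $z=(L+D)^{-1}(D\operatorname{sign}v)$ satisfies $|z|\le1$, as one sees by testing with $[\pm z-1]_+$. Then $\|Dv\|_1=\langle z,g\rangle$.

The first lemma accounts for $R$.

**Lemma 4** *Let $\varepsilon_0$ be sufficiently small. Let $0<\alpha\le2N$, $y\in L^\infty(\Gamma_C)$ and $w=\psi+Gy$. Suppose that*
$$y-M'\chi=-D(w+\alpha M'\chi)\quad\text{on }\Gamma_C$$
*for some $0\le D\le1/\alpha$. Extend $y$ and $D$ by zero. Then $w$ has an extension to $\dot H^{1/2}(\mathbb R^2)$ with*
$$Lw=f+y+b,\qquad|b|\le\frac{1+\alpha M}{2N}\,\omega.$$

*Proof* Put $z=y-M'\chi$. Let $\zeta_0$ be a fixed cutoff that equals $1$ on $\Gamma_C$ and is supported in $\Delta(0,4N)$. By (9), $G_0(f+y)+\zeta_0Rz$ extends $w$. Then $b=L(\zeta_0Rz)$ satisfies $|b|\le C_N\varepsilon_0\|z\|_1\,\omega$.

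The function $v=w+\alpha M'\chi$ solves
$$(L+D)v=(f+M'\chi)+b+\alpha M'L\chi.$$
Since $z=-Dv$, estimate (12) gives
$$\|z\|_1\le C_N(1+\alpha M)+C_N\varepsilon_0\|z\|_1.$$
The claim follows for small $\varepsilon_0$. □

**Lemma 5** *Let $k<n$. If $w^k\le0$ on $E_k\cup T$, then $w^{k+1}\le0$ on $E_{k+1}\cup T$.*

*Proof* Write $\alpha=\alpha_k$. We have $D=1/\alpha$ on $E_k\cup T$, so Lemma 4 applies to (3). It gives $(L+D)\hat w=f+b$. Consider
$$Z=W_k+\alpha\nu_k'-\alpha M\chi.$$
By (6), $DZ\ge\nu_k'-M\chi$. Using (7), (10), (4) and $\alpha\le2N$, we obtain
$$\begin{aligned}(L+D)Z&\ge s-\nu_k''-(C_2-1)N^{-1}\omega-M\chi+\alpha M\big(\tfrac12c_1\omega-C_1\chi\big)\\&\ge f+\big(N^{-1}+\tfrac12c_1\alpha M\big)\omega\ \ge\ f+b.\end{aligned}$$
Hence $\hat w\le Z$. By (6) and the support of $\nu_k'$, we have $Z\le0$ on $E_{k+1}\cup T$. Finally, $w^{k+1}$ is a convex combination of $w^k$ and $\hat w$, and $E_{k+1}\subset E_k$. □

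**Lemma 6** *If $0\le\alpha\le1/(NM')$, then the gap $w_\alpha$ of $u_\alpha$ satisfies $\langle w_\alpha,\mu\rangle\ge1/20$.*

*Proof* It suffices to treat $\alpha>0$. We have $w_\alpha=\psi+Gy$ with $y=\alpha^{-1}[-w_\alpha]_+$. This $y$ is bounded, because traces lie in $L^4$ and $G$ maps $L^4$ to $L^\infty$.

Since $M'\chi=\alpha^{-1}[\alpha M'\chi]_+$, Lemma 4 applies with $D$ a difference quotient of $\alpha^{-1}[\cdot]_+$. Thus
$$Lw_\alpha-\alpha^{-1}1_{\Gamma_C}[-w_\alpha]_+=f+b\ge f-N^{-1}\omega.$$
On the other hand, $LV\le f+M'\chi-N^{-1}\omega$, and $\alpha^{-1}[-V]_+\ge M'$ on $T$. Hence $V$ is a subsolution of this monotone equation, and $w_\alpha\ge V$. Now use (8). □

*Proof of Theorem 1* a) By (10), $w^0=\psi<0$ on $\Gamma_C$. Lemma 5 shows that $w^k\le0$ on $E_n\supset\operatorname{supp}\mu$ for all $k\le n$. With Lemma 6,
$$\tfrac1{20}\le\langle B(u^k-u_\alpha),\mu\rangle\le\min\big\{\|\mu\|_1\|B(u^k-u_\alpha)\|_\infty,\ \langle\mu,G\mu\rangle^{1/2}\|u^k-u_\alpha\|_a\big\}.$$
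The restriction $\alpha\le1/(NM')$ holds if $\alpha\le cn^{-4\beta}$. Both the problem and the algorithm are positively homogeneous in $\psi$. Dividing $\psi$ by the bound in (11) proves a).

b) Now $\psi=G_0f$ on $\mathbb R^2$. The functions $v=W_k-\psi$ and $v=V-\psi$ satisfy $|\nabla^jv|\le C_N\rho^{-4}(1+|x|)^{-1-j}$ for $j\le2$. By Appendix A.2, $|L_hv-Lv|\le C_Nh\rho^{-4}\omega$. For $h\le cn^{-4\beta}$ this is less than $\omega/N$. At all nodes we therefore have
$$L_h(W_k-\psi)>-\nu_k',\qquad L_h(V-\psi)\le M'\chi. \tag{13}$$

The set $\mathcal A_0$ contains all nodes of $\Gamma_C$. Suppose that $k<n$ and that $\mathcal A_k$ contains the nodes of $E_k$. Then $W_k-w^{k+1}\ge0$ on $\mathcal A_k$, and $L_h(W_k-w^{k+1})>0$ at all other nodes by (13). The discrete maximum principle gives $w^{k+1}\le W_k$.

At a node of $E_{k+1}$ both functions vanish. Hence, at that node,
$$y^{k+1}=L_h(w^{k+1}-\psi)\ge L_h(W_k-\psi)>0,$$
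so the node belongs to $\mathcal A_{k+1}$. By induction, $w^k\le0$ at the nodes of $E_n$ for all $k\le n$.

The discrete solution satisfies $w_h\ge0\ge V$ on $T$. Off $T$, (13) gives $L_h(w_h-V)\ge0$. Thus $w_h\ge V$. By (8), $V\ge1/C$ at some point of $\operatorname{supp}\mu$. Since $|\nabla V|\le C\rho^{-2}$, it follows that $V\ge1/(2C)$ at some node of $E_n$. Normalizing $\psi$ as in a) completes the proof. □

## 4 A smoothed Newton method

### 4.1 A weak maximum principle

Let $\Sigma=\partial\Omega$ and the elasticity tensor be smooth. We recall a standard fact about elliptic boundary value problems [13, Ch. 20]. Away from $\bar\Gamma_D$, the map from normal traction to normal displacement is a classical pseudodifferential operator of order $-1$ on $\Sigma$. Its principal symbol $1/\Theta(x,\xi)$ is the normal compliance of the half-space with coefficients frozen at $x$. The function $\Theta$ is positive, even and homogeneous of degree one in $\xi$.

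**Assumption (B)** The domain $\Omega$ is bounded, and $\Sigma$ and the elasticity tensor are $C^\infty$. If $d=3$, then $\Theta+\partial_\theta^2\Theta>0$ on the unit circle $\xi=(\cos\theta,\sin\theta)$ for all $x\in\Sigma$.

For isotropic materials, with possibly varying Lamé coefficients, $\Theta$ is a positive multiple of $|\xi|$. The condition thus holds for these materials and for all nearby anisotropic ones. For $d=2$ there is no restriction on the anisotropy. A smooth body as in Example 1 satisfies both (H) and (B).

**Proposition 2** *Under (B) there is $C_W\ge1$ such that, for all $D,r,y\in L^\infty(\Gamma_C)$ with $D\ge0$, the solution of*
$$(A+B^*DB)u=B^*(Dr+y) \tag{14}$$
*satisfies*
$$\|Bu\|_\infty\le C_W(\|r\|_\infty+\|y\|_\infty). \tag{15}$$

*Proof* **Step 1: extension to $\Sigma$.** Let $G_1$ be the normal compliance on all of $\Sigma$ for the form $a+(\cdot,\cdot)_{L^2}$ without clamping. Choose smooth functions with $\chi_1^2+\chi_2^2=1$, where $\chi_1=1$ on $\Gamma_C$ and $\chi_1=0$ near $\bar\Gamma_D$.

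The operator $\tilde G=\chi_1G\chi_1+\chi_2G_1\chi_2$ is symmetric, positive definite and elliptic. Its inverse $S$ is coercive on $H^{1/2}(\Sigma)$ and has principal symbol $\Theta$. Extend $D,r,y$ by zero and set $v=\tilde G(D(r-Bu)+y)$. Then $v=Bu$ on $\Gamma_C$, and
$$(S+D)v=Dr+y.$$

**Step 2: sign of the kernel.** For $d=2$, $\Theta$ is a multiple of $|\xi|$. For $d=3$,
$$\Theta(x,\xi)=\frac1{2\pi}\int_{\mathbb R^2}(1-\cos\xi\cdot z)\,\frac{(\Theta+\partial^2_\theta\Theta)(x,z^\perp/|z|)}{|z|^3}\,dz.$$
The part of $S$ of order zero has a kernel of size $O(|x-x'|^{1-d})$. In both dimensions, the kernel $-k(x,x')$ of $S$ therefore satisfies $k\asymp|x-x'|^{-d}$ near the diagonal.

Cut off this kernel smoothly and symmetrically at a small distance $\epsilon$. This gives $S=S_1+Q$, where $Q$ has a smooth kernel and $S_1$ has off-diagonal kernel $-k_1\le0$. Also $S_11=S1-Q1\ge c/\epsilon-C$. We fix $\epsilon$ such that $S_11\ge1$.

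For smooth $z$, the double commutator $[[S_1,z],z]$ has order $-1$. It is therefore the integral operator with kernel $-k_1(x,x')(z(x)-z(x'))^2$. Applying it to $1$ and integrating gives
$$\langle S_1z,z\rangle=\tfrac12\iint k_1(x,x')(z(x)-z(x'))^2+\int(S_11)z^2.$$
This identity extends to $H^{1/2}(\Sigma)$ and shows that $S_1$ is coercive. Testing with $[\pm z-\|r\|_\infty-\|g\|_\infty]_+$ yields
$$(S_1+D)z=Dr+g\quad\Longrightarrow\quad\|z\|_\infty\le\|r\|_\infty+\|g\|_\infty. \tag{16}$$

**Step 3: the smooth remainder.** Let $(S_1+D)v_1=Dr+y$. Then $(S+D)(v-v_1)=-Qv_1$. Coercivity of $S$, $D\ge0$ and (16) give
$$\|v\|_2\le C\|v_1\|_2\le C(\|r\|_\infty+\|y\|_\infty).$$
Finally, $(S_1+D)v=Dr+y-Qv$ and $\|Qv\|_\infty\le C\|v\|_2$. A second application of (16) proves (15). □

If $D\le1/\alpha$ and $\alpha\le1$, then testing (14) with $u$ also gives
$$\|u\|_a\le C\alpha^{-1/2}(\|r\|_\infty+\|y\|_\infty). \tag{17}$$

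### 4.2 Convergence analysis

Fix $\alpha\in(0,1]$ and define
$$\lambda=\log\frac{12C_W^2}\alpha,\qquad\tau=\frac1{16C_W^2(1+\lambda)},\qquad\varphi_\delta(t)=\delta\log\big(1+e^{t/\delta-\lambda}\big).$$
We consider the smoothed equation
$$H_\delta(u):=Au-F+\alpha^{-1}B^*\varphi_\delta(Bu-\psi)=0.$$
It has a unique solution $u^{(\delta)}$ by strong monotonicity.

**Algorithm SMN.** Set $u^0=A^{-1}F$ and choose $\delta_0>0$ with $\delta_0\ge\|Bu^0-\psi\|_\infty$. For $k=0,1,\dots$:

1. Set $D=\alpha^{-1}\varphi_{\delta_k}'(Bu^k-\psi)$.
2. Solve $(A+B^*DB)(u^{k+1}-u^k)=-H_{\delta_k}(u^k)$.
3. Set $\delta_{k+1}=(1-\tau)\delta_k$.

The linear systems have the same form as in Algorithm SN, now with $0<D<1/\alpha$. Any upper bound for $C_W$ may be used. A bounded multiplier shift, as in [21], can be absorbed into $\psi$.

**Theorem 2** *Let (B) hold and let $BA^{-1}F-\psi\in L^\infty(\Gamma_C)$. Then, for all $k\ge0$,*
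$$\|B(u^{k+1}-u_\alpha)\|_\infty+\alpha^{1/2}\|u^{k+1}-u_\alpha\|_a\le C(1+\lambda)(1-\tau)^k\delta_0,$$
*where $C$ depends only on the body and on $\Gamma_C$. In particular, accuracy $\varepsilon$ is reached in both norms after*
$$O\Big(\log\frac2\alpha\cdot\log\Big(2+\frac{\delta_0}{\alpha\varepsilon}\Big)\Big)$$
*steps.*

No strict complementarity, multiplier regularity or regularity of the contact set is required.

*Proof* We use the inequalities
$$0<\varphi_\delta'<1,\qquad0\le\varphi_\delta''\le\varphi_\delta'/\delta,\qquad-\lambda\varphi_\delta'\le\partial_\delta\varphi_\delta\le e^{-\lambda}\le\alpha. \tag{18}$$
For the last one, put $\sigma(z)=\log(1+e^z)$ and $z=t/\delta-\lambda$. Then $\partial_\delta\varphi_\delta=\sigma(z)-(z+\lambda)\sigma'(z)$. The lower bound follows from $\sigma(z)\ge z\sigma'(z)$. By convexity, the expression is at most $\sigma(-\lambda)\le e^{-\lambda}$.

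**Length of the path.** Let $0<\delta'<\delta$. Subtract the equations for $u^{(\delta)}$ and $u^{(\delta')}$. Integrate the derivative of $\varphi$ along the segment joining the two arguments $(t,\delta)$.

By (18), $u^{(\delta)}-u^{(\delta')}$ solves (14). Here $\alpha D$ is the mean of $\varphi'$ on the segment, $|r|\le\lambda(\delta-\delta')$, and $|y|\le\delta-\delta'$. Hence
$$\|B(u^{(\delta)}-u^{(\delta')})\|_\infty\le C_W(1+\lambda)(\delta-\delta'), \tag{19}$$
and (17) gives the corresponding energy estimate. Since $\varphi_\delta\to[\cdot]_+$ uniformly, both estimates extend to $\delta'=0$ with $u^{(0)}=u_\alpha$.

**Induction.** We claim that
$$\|B(u^k-u^{(\delta_k)})\|_\infty\le\frac{\delta_k}{4C_W}. \tag{20}$$
The difference $u^{(\delta_0)}-u^0$ solves (14), with $D$ a difference quotient, $r=0$ and $y=-\alpha^{-1}\varphi_{\delta_0}(Bu^0-\psi)$. Since $|y|\le e\,\delta_0/(12C_W^2)$, estimate (15) gives (20) for $k=0$.

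Assume (20), and write $\delta=\delta_k$, $p=Bu^k-\psi$ and $\bar p=Bu^{(\delta)}-\psi$. The error $u^{k+1}-u^{(\delta)}$ solves (14) with $y=0$ and
$$r=\frac{\varphi_\delta(\bar p)-\varphi_\delta(p)-\varphi_\delta'(p)(\bar p-p)}{\varphi'_\delta(p)}.$$
By (18), $\varphi_\delta'(p+t)\le e^{|t|/\delta}\varphi_\delta'(p)$. With $\theta=1/(4C_W)$, this implies $0\le r\le\delta(e^\theta-1-\theta)\le\theta^2\delta$. Thus
$$\|B(u^{k+1}-u^{(\delta)})\|_\infty\le\frac{\delta}{16C_W}.$$
By (19), passing from $\delta_k$ to $\delta_{k+1}$ adds at most the same amount. Since $\delta_k/8\le\delta_{k+1}/4$, (20) holds for $k+1$.

The theorem follows from the last display, from (19) with $\delta'=0$, and from their counterparts based on (17). □

### 4.3 Discretization

**Assumption (F)** The set $\Gamma_D$ is a union of connected components of $\Sigma$. The space $\mathbf U_h\subset\mathbf U$ consists of mapped linear elements on a regular, quasi-uniform, exact triangulation by curved simplices [2]. All integrals are evaluated exactly.

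Let $G_h$ be the Galerkin approximation of $G$.

**Lemma 7** *Under (B) and (F), $\|(G-G_h)g\|_\infty\le Ch\|g\|_\infty$ for all small $h$.*

*Proof* See Appendix A.3. □

**Theorem 3** *Under (B) and (F) there is a constant $\bar C$ with the following property. For small $h$ and $\bar Ch\le\alpha\le1$, Theorem 2 holds for the Galerkin discretization of (2) and of Algorithm SMN, with $2C_W+1$ in place of $C_W$ and with constants independent of $h$. For $\alpha=\bar Ch$ and bounded $\delta_0$, any fixed power of $h$ is thus reached as algebraic error in $O(\log^2(1/h))$ steps.*

*Proof* The proof of Theorem 2 uses only (17), and (15) for $D\le1/\alpha$. Estimate (17) holds in $\mathbf U_h$ as well.

To obtain (15), let $u_h$ be the Galerkin solution of (14). Set $g=D(r-Bu_h)+y$ and $\varrho=(G_h-G)g$. Then $u=A^{-1}B^*g$ satisfies $Bu=Bu_h-\varrho$, and it solves (14) with $r-\varrho$ in place of $r$. Proposition 2 and Lemma 7 yield
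$$\|Bu_h\|_\infty\le C_W(\|r\|_\infty+\|y\|_\infty)+(C_W+1)\frac{Ch}\alpha\big(\|r\|_\infty+\|y\|_\infty+\|Bu_h\|_\infty\big).$$
If $(C_W+1)Ch/\alpha\le1/2$, this is (15) with constant $2C_W+1$. □

## A Appendix

### A.1 Proof of Lemma 1

We use the screening effect of many small discs, known as the crushed ice effect [17].

Let $\Delta=\Delta(0,1/2)$, and let $\nu^x$ be its harmonic measure seen from a point with $|x|=2$. The Newtonian capacity of $\Delta$ is $1/\pi$, so $\nu^x(\Delta)\ge2/(5\pi)>1/8$. The measures $\nu^x$ have densities bounded by one integrable function. Given $\epsilon>0$, there is therefore $\eta>0$ such that
$$0\le g\le1,\quad\int_\Delta g\le2\eta\quad\Longrightarrow\quad\int g\,d\nu^x\le\epsilon.$$
For $K\subset\Delta$, we have $\mathcal H[K,q](x)=\int\mathcal H[K,q]\,d\nu^x$.

Fix $m\in\mathbb N$, and choose $a>0$ with $800a\le1/4$ and $(m+1)\pi(800a)^2\le\eta$. We construct families $Z_m,\dots,Z_0$ in this order, and give $Z_j$ the label $j/m$.

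Let $O_j$ be the interior of $\Delta$ minus the closed $800$-fold enlargements of all discs chosen so far. Take the squares of a grid of width $1/n_j$ that lie in $O_j$. Place a disc of radius $a/n_j$ at the center of each square. These discs form $Z_j$. Then (K1) holds, and $|\Delta\setminus O_j|\le\eta$.

Let $g_m=1-\mathcal H[Z_m,1]$. For $j<m$, let $g_j=\mathcal H[Z_j\cup\dots\cup Z_m,q]$, where $q=0$ on $Z_j$ and $q=1$ on the other discs. By Dirichlet's principle, $\int_{\mathbb R^3}|\nabla g_j|^2$ is bounded independently of $n_j$.

Since $g_j=0$ on $Z_j$, the trace and Poincaré inequalities give
$$\int_{\text{square}}g_j^2\le C(a)\,n_j^{-1}\int_{\text{cube}}|\nabla g_j|^2$$
for each square and the cube above it. The squares exhaust $O_j$ as $n_j\to\infty$. We can thus choose $n_j$ with $\int_\Delta g_j\le2\eta$.

On $|x|=2$ we now have $\Phi\ge1/8-\epsilon$. For $t\in((j-1)/m,j/m]\cap[0,1]$, we have $\mathcal H[K(t),t_v-t]\le1/m+\epsilon$ there. Taking $\epsilon\le1/40$ and $1/m+\epsilon\le\kappa/2$ proves (K2) and (K3). □

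### A.2 Consistency of $L_h$

Let $|\nabla^jv|\le(1+|x|)^{-1-j}$ for $j\le2$, and let $h\le1$. We show that $|L_hv-Lv|\le Ch(1+|x|)^{-3}$.

The value $L_hv(x)$ is the midpoint rule, with the central cell omitted, for
$$Lv(x)=\int I(z)\,dz,\qquad I(z)=\frac{2v(x)-v(x+z)-v(x-z)}{4\pi|z|^3}.$$
The central cell contributes $O(h(1+|x|)^{-3})$. Each other cell contributes an error of at most $Ch^4\sup|\nabla^2I|$.

For $|z|\le(1+|x|)/2$ we have $|\nabla^2I|\le C(1+|x|)^{-3}|z|^{-3}$. These cells contribute $O(h(1+|x|)^{-3})$ in total. For larger $|z|$,
$$|\nabla^2I|\le C\sum_\pm\sum_{j=0}^2(1+|x\pm z|)^{-1-j}|z|^{j-5}+C(1+|x|)^{-1}|z|^{-5}.$$
The integral of this bound over that region is $O((1+|x|)^{-3})$. □

### A.3 Proof of Lemma 7

We use the weighted norm technique, see [8]. Under (B) and (F), $A^{-1}$ maps $L^2(\Omega)^d$ boundedly to $H^2(\Omega)^d$. Its Green matrix satisfies [19]
$$|\mathcal G(x,x')|+|\nabla_x\mathcal G(x,x')|\le C|x-x'|^{1-d},\qquad|\nabla_x^2\mathcal G(x,x')|\le C|x-x'|^{-d}. \tag{21}$$

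Let $\|g\|_\infty=1$ and $u=A^{-1}B^*g$, with Galerkin approximation $u_h$. With the nodal interpolant $I_h$, write
$$e=u-u_h=\xi+\theta,\qquad\xi=u-I_hu,\qquad\theta\in\mathbf U_h.$$
Fix $x_0\in\Gamma_C$, and let $J\ge1$ with $Jh\le1$. Put $\sigma=(|x-x_0|^2+J^2h^2)^{1/2}$ and $\mathsf s=d/2-1/4$. With $\|\cdot\|$ denoting the $L^2(\Omega)$-norm, define
$$X(v)=\|\sigma^{-\mathsf s}\nabla v\|,\qquad Y(v)=\|\sigma^{-\mathsf s-1}v\|.$$
The implied constants below are independent of $x_0$, $h$ and $J$.

**Interpolation.** For an element $T$ at distance $t$ from $\Sigma$, we claim that
$$h^{-1}\|\xi\|_{L^\infty(T)}+h^{-d/2}\|\nabla\xi\|_{L^2(T)}\lesssim\frac h{h+t}. \tag{22}$$
If $t\ge h$, this follows from $|\nabla u|+|\nabla^2u|\lesssim1/t$, which is a consequence of (21).

If $t<h$, split $g$ at distance $h$ from $T$. The far part generates first and second derivatives of size $O(1/h)$ on $T$. The near part generates a gradient of size $O(1+\log_+(h/\operatorname{dist}(x,\Sigma)))$, whose $L^4(T)$-norm is $O(h^{d/4})$. The interpolation estimates in $W^{2,\infty}$ and $W^{1,4}$ give (22).

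Summing over the elements, and using $d-1<2\mathsf s<d$, we obtain
$$X(\xi)^2+Y(\xi)^2\lesssim h\int_\Sigma\sigma^{-2\mathsf s}+h^2\int_\Omega\sigma^{-2\mathsf s}\lesssim h^{1/2}. \tag{23}$$

**Energy estimate.** Korn's inequality for $\sigma^{-\mathsf s}\theta$ gives
$$X(\theta)^2\lesssim a(\theta,\sigma^{-2\mathsf s}\theta)+CY(\theta)^2.$$
Let $z_h=I_h(\sigma^{-2\mathsf s}\theta)$. Superapproximation and inverse estimates yield $\|\sigma^{\mathsf s}\nabla(\sigma^{-2\mathsf s}\theta-z_h)\|\lesssim Y(\theta)$. By Galerkin orthogonality,
$$a(\theta,\sigma^{-2\mathsf s}\theta)=a(\theta,\sigma^{-2\mathsf s}\theta-z_h)-a(\xi,z_h).$$
Hence $X(\theta)\lesssim X(\xi)+Y(\theta)$, and
$$X(e)\lesssim X(\xi)+Y(\xi)+Y(e). \tag{24}$$

**Duality.** Let $O_i=\{2^i\le\sigma/(Jh)<2^{i+1}\}$. For $\phi$ supported in $O_j$,
$$\|A^{-1}\phi\|_{H^2(O_i)}\lesssim2^{-|i-j|d/2}\|\phi\|.$$
This follows from $H^2$-regularity if $|i-j|\le2$, and from (21) otherwise. Since $\mathsf s<d/2$, Young's convolution inequality shows that $z=A^{-1}\phi$ satisfies
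$$\|\sigma^{\mathsf s}(|\nabla z|+|\nabla^2z|)\|\lesssim\|\sigma^{\mathsf s}\phi\|$$
for every $\phi\in L^2(\Omega)^d$. Taking $\phi=\sigma^{-2\mathsf s-2}e$ gives
$$Y(e)^2=a(e,z-I_hz)\lesssim hX(e)\|\sigma^{-\mathsf s-2}e\|\le J^{-1}X(e)Y(e).$$

Fix $J$ large. Then (23) and (24) imply $Y(e)+Y(\theta)\lesssim h^{1/4}$. An inverse estimate on an element containing $x_0$ gives
$$|\theta(x_0)|\le C_Jh^{\mathsf s+1-d/2}Y(\theta)\le C_J'h.$$
Together with (22), this proves the lemma. □
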